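\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\I}{\mathcal I}
\newcommand{\Q}{\mathcal Q}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\en}[1]{\|#1\|_{A_0}}
\newcommand{\rn}[2]{\|#1\|_{(#2)}}

\title[Iteration Bounds for the Preconditioned RDA Method]{Sharp Logarithmic
Iteration Bounds for the Preconditioned Reconstructed Discontinuous
Approximation on Uniformly Refined Triangulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Liu and Yang showed that the jump matrix of the piecewise constant space is
a uniform preconditioner, in the energy norm, for interior penalty methods on
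reconstructed discontinuous spaces. In this paper, we prove that their result
does not extend to the Euclidean residual, on which their stopping test is
based. We consider fine uniform refinements of a planar triangulation that
satisfies an explicit generic condition at one boundary vertex. The Dirichlet
data are zero. The source is any fixed nonzero, nonnegative Lipschitz function,
vanishing near that vertex if only one coarse triangle meets it. This includes
$-\Delta u=1$ on the standard mesh of a square. For every fixed degree, and for
both the symmetric and the nonsymmetric scheme, any preconditioned Krylov method
started from zero needs at least $c\log(1/h)$ steps, and this order is sharp.
Right-preconditioned GMRES with restart length at most $c\log(1/h)$ never
converges. For small tolerances the lower bound persists in the discrete
$H^{-s}$ norms with $0\le s<1/2$. On uniform meshes this range is sharp up to
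the endpoint: the step count is bounded for $1/2<s\le1$. On these meshes,
doubling the weight of the boundary edges in the preconditioner makes the
Euclidean count bounded, while the lower bound holds for every other positive
weight.

\noindent\textbf{keywords}: reconstructed discontinuous approximation; interior
penalty method; preconditioning; lower bound; restarted GMRES; corner singularity
\end{abstract}

\maketitle

\section{Introduction}

Discontinuous Galerkin methods are a standard tool for elliptic problems; see
\cite{ABCM}. Their flexibility comes with many unknowns and with ill-conditioned
linear systems. The reconstructed discontinuous approximation of Li, Ming, Sun
and Yang \cite{LMSY} addresses the first difficulty. It stores one value on each
element and recovers a polynomial of degree $m$ from the values on a surrounding
patch.

Li, Liu and Yang \cite{LLY} addressed the second difficulty. They require the
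polynomial to interpolate at the barycenter. They then prove that the interior
penalty matrix $A_m$ is bounded and coercive with respect to the jump matrix
$A_0$ of the piecewise constant space, uniformly in the mesh size $h$.
Preconditioning by $A_0$ therefore gives a mesh-independent rate in the energy
norm. The approach has since been carried over to biharmonic, interface and
Darcy problems \cite{Bih,Int,Darcy}. The computations in \cite{LLY}, however,
stop when the \emph{Euclidean} norm of the residual has dropped by a given
factor, and the reported step counts are nearly constant in $h$. It is natural
to ask whether the theory can be improved to cover this test.

The choice of norm is an old issue in preconditioning. Faber, Manteuffel and
Parter \cite{FMP} separated spectral equivalence from norm equivalence, and
Manteuffel and Parter \cite{MP} showed that equivalence in $L^2$ depends on
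matching boundary conditions. Cai and Zou \cite{CZ} observed that the
field-of-values estimate for GMRES can hold in the energy inner product and fail
in the Euclidean one. Sarkis and Szyld \cite{SS} showed that the change of norm
costs at most $O(\log(1/h))$ further steps; see \cite{Spi} for recent weighted
estimates. Matalon and Spillane \cite{MS}, following \cite{GPS}, constructed
systems on which Euclidean and weighted GMRES follow unrelated prescribed curves.
Embree \cite{Emb} gave small systems on which restarted GMRES stalls. These
results give upper bounds, or estimate operator norms, or concern matrices built
for the purpose. They do not decide how many steps the method of \cite{LLY} needs
for a given differential equation.

In this paper, we show that the logarithmic loss does occur for this method. We
work in two dimensions, on uniform refinements of a coarse triangulation, with
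zero initial guess and with $A_0^{-1}$ applied exactly. The lower bounds require
Assumption \ref{as_main}: zero Dirichlet data, one explicit inequality at a
boundary vertex, and a nonzero, nonnegative Lipschitz source that vanishes near
this vertex if only one coarse triangle meets it. The assumption does not involve
the degree, the patch size or the penalty. Under it, the least possible number of
Krylov steps for a small fixed tolerance has the exact order $\log(1/h)$. This
holds in the Euclidean norm and in each discrete $H^{-s}$ norm with $0\le s<1/2$
(Theorem \ref{th_lower}). If right-preconditioned GMRES is restarted every
$k\le c\log(1/h)$ steps, its relative residual stays at least $1-h^{1/5}$ forever
(Theorem \ref{th_restart}), although it converges without the preconditioner.

We also determine what remains true. On uniform meshes the step count is bounded
for $1/2<s\le1$, and it is bounded for all $0\le s\le1$ once the boundary edges
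in $A_0$ receive the weight two (Theorem \ref{th_uniform}). For nonzero Lipschitz
Dirichlet data the Euclidean count is bounded as well (Theorem \ref{th_data}).
All solver tests in \cite{LLY} use nonzero Dirichlet data, so our lower bounds do
not conflict with the tables there.

The proof combines two effects. First, $A_0$ imposes the Dirichlet condition at a
distance of order $h$ from the true boundary. This is a discrete relative of the
mismatch studied in \cite{MP}, and it puts a large boundary layer into the Krylov
vectors. That alone gives no lower bound, since a combination of Krylov vectors
might cancel the layer. Second, the limit of the pencil $A_0-zA_m$ has a corner
singularity, in the sense of Kondrat'ev \cite{Kon}, whose exponent moves with
$z$. By sampling the layer at many distances from the corner, we recover all
coefficients of a combination and so rule out cancellation.

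Section \ref{sec_pre} fixes the notation, and Section \ref{sec_method} recalls
the method and the preconditioner. Section \ref{sec_asym} analyzes the Krylov
vectors. The iteration bounds are proved in Section \ref{sec_iter} and applied to
examples in Section \ref{sec_ex}. Section \ref{sec_con} concludes the paper.

\section{Preliminaries}\label{sec_pre}

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with a fixed
conforming triangulation $\mathcal T_0$. For $h=1/N$, the mesh $\Th$ is obtained
by cutting each coarse triangle into $N^2$ congruent triangles along lines
parallel to its sides. We call $\Th$ \emph{uniform} if any two elements with a
common edge form a parallelogram. The barycenter of $K\in\Th$ is $x_K$, its
outward unit normal is $n_K$, and the length of an edge $e$ is $h_e$.

We identify a piecewise constant function with its vector of values $v=(v_K)$.
The Euclidean norm is $|v|$, and $|v|_I^2:=\sum|v_K-v_{K'}|^2$, where the sum runs
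over the interior edges $K\cap K'$. For a continuous function $V$ we put
\[
 \I V:=(V(x_K))_K,\qquad
 \osc(v,V)^2:=\sum_K\|v_K-V\|_{L^\infty(K)}^2 .
\]

We consider the problem
\begin{equation}\label{eq_pde}
 -\nabla\cdot(A\nabla u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,
\end{equation}
where $A$ is a constant symmetric positive definite matrix. Positive constants
$c,C$ may depend on $\mathcal T_0$, on the data and on the parameters of the
method. They do not depend on $h$ or on the number of steps. We always take $h$
sufficiently small, and all arithmetic is exact.

We use the following facts from \cite{Gri}. The homogeneous Dirichlet problem on
$\Omega$ with a constant positive definite coefficient is $H^2$-regular. For
$0\le\sigma<1/2$, extension by zero and multiplication by the indicator of a
polygon are bounded on $H^\sigma(\Omega)$, and
\begin{equation}\label{eq_hardy}
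 \|\operatorname{dist}(\cdot,\partial\Omega)^{-\sigma}F\|_{L^2(\Omega)}
 \le C_\sigma\|F\|_{H^\sigma(\Omega)} .
\end{equation}

Two geometric quantities will appear. For $D\in\mathcal T_0$, let $F_D$ be the
linear part of an affine map from an equilateral triangle onto $D$. Define the
piecewise constant tensor
\[
 G|_D:=F_DF_D^T/(\sqrt3\,|\det F_D|).
\]
If $e$ is an edge of an element $K\subset D$ and $K'$ is the reflection of $K$
through the midpoint of $e$, then
\begin{equation}\label{eq_geom}
 x_{K'}-x_K=h_e\,G|_D\,n_K .
\end{equation}
This is clear for equilateral triangles, and both sides transform in the same way
under affine maps.

Next, let $P\in\partial\Omega$ be a vertex of $\mathcal T_0$, and let
$D_1,\dots,D_n$ be the coarse triangles at $P$ in angular order. Measure angles
after the change of variables $x\mapsto A^{-1/2}x$. Let $\alpha_j$ be the angle
of $D_j$ at $P$, and let $\sigma_j$ be the sum of the cotangents of the three
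angles of $D_j$. We set
\begin{equation}\label{eq_Gamma}
 \Gamma(P):=\sum_{j=1}^n\Big[3\cot\alpha_j-\sigma_j+\frac{2n\sigma_j}{3\sqrt3}
 \Big(\sin\frac{2\pi j}{n}-\sin\frac{2\pi(j-1)}{n}\Big)\Big].
\end{equation}

\section{The Reconstructed Method and Its Preconditioner}\label{sec_method}

We recall the construction of \cite{LLY}. Fix a degree $m\ge1$ and a threshold
$\#S$. The patch $S(K)$ grows from $\{K\}$ by repeatedly adding all elements that
touch it, until it has at least $\#S$ elements. For a vector $v$, the
reconstruction $(Rv)|_K$ is the polynomial $p$ of degree at most $m$ that minimizes
\[
 \sum_{L\in S(K)}|p(x_L)-v_L|^2\qquad\text{subject to}\quad p(x_K)=v_K .
\]
With the usual jumps and averages, and with $\theta=-1$ or $\theta=1$, let
\begin{align*}
 a_h(u,v)&:=\sum_K\int_KA\nabla u\cdot\nabla v+\sum_e\int_e
 \Big(-\{A\nabla u\}\cdot\jump v+\theta\{A\nabla v\}\cdot\jump u
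 +\frac\mu{h_e}\jump u\cdot\jump v\Big),\\
 l_h(v)&:=\int_\Omega fv+\sum_{e\subset\partial\Omega}\int_e
 g\Big(\theta A\nabla v\cdot n_K+\frac\mu{h_e}v\Big).
\end{align*}
The linear system $A_mx=b$ and the preconditioner $A_0$ are defined by
\begin{gather*}
 v^TA_mw=a_h(Rw,Rv),\qquad v^Tb=l_h(Rv),\\
 v^TA_0w=\sum_{e=K\cap K'}(v_K-v_{K'})(w_K-w_{K'})
 +\tau\sum_{e\subset\partial K\cap\partial\Omega}v_Kw_K .
\end{gather*}
The preconditioner of \cite{LLY} has $\tau=1$. We allow any fixed $\tau>0$ and
write $\en v:=|A_0^{1/2}v|$. The standing hypotheses of \cite{LLY} are assumed
throughout.

\begin{assumption}\label{as_basic}
No nonzero polynomial of degree at most $m$ vanishes at all barycenters of a
patch. The penalty $\mu$ is positive, and sufficiently large if $\theta=-1$.
\end{assumption}

Patches have diameter $O(h)$, and only finitely many occur up to translation and
dilation. Hence the reconstruction is uniformly stable. The matrices have bounded
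entries and couple only elements at distance $O(h)$. The operator $R\I$
reproduces linear functions. With $o_K(v):=\max_{L\in S(K)}|v_L-v_K|$, we have
\begin{equation}\label{eq_local}
 \|Rv-v_K\|_{L^\infty(K)}+h\|\nabla Rv\|_{L^\infty(K)}\le Co_K(v),\qquad
 \sum_Ko_K(v)^2\le C|v|_I^2\le C\osc(v,V)^2
\end{equation}
for every continuous $V$. In particular $\|Rv-V\|_{L^2}\le Ch\osc(v,V)$. Let $Jv$
be the continuous piecewise linear function that vanishes on $\partial\Omega$ and
equals the mean of the adjacent values of $v$ at each interior vertex. Then
\begin{equation}\label{eq_J}
 \osc(v,Jv)+\|\nabla Jv\|_{L^2}\le C\en v,\qquad \|Jv\|_{L^2}\le Ch|v| .
\end{equation}
Integration by parts gives the consistency relation
\begin{equation}\label{eq_cons}
 a_h(V,Rv)=-\int_\Omega\nabla\cdot(A\nabla V)\,Rv,\qquad
 V\in H^2(\Omega)\cap H_0^1(\Omega).
\end{equation}
The main estimates of \cite[Lemmas 5 and 7]{LLY} state that, for real $v$ and $w$,
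\begin{equation}\label{eq_LLY}
 |v^TA_mw|\le C\en v\en w,\qquad v^TA_mv\ge c\en v^2 .
\end{equation}

We measure residuals in the discrete $H^{-s}$ norms
\[
 \rn rs:=h^{s-1}|A_0^{-s/2}r|,\qquad 0\le s\le1 .
\]
For $s=0$ this is a multiple of the Euclidean norm. For $s=1$ it is the
$A_0$-norm of the preconditioned residual, which is what the analysis in
\cite{LLY} controls. The spectrum of $A_0$ lies in $[ch^2,C]$, so
\begin{equation}\label{eq_norms}
 c\rn r1\le\rn rs\le Ch^{-1}|r|,\qquad
 ch^{s-1}|r|\le\rn rs\le Ch^{s-1}\rn r1 .
\end{equation}
Put $T:=A_mA_0^{-1}$. By \eqref{eq_LLY}, there are $\lambda>0$ and $\rho<1$,
independent of $h$, such that
\begin{equation}\label{eq_rich}
 \rn T1\le C,\qquad \rn{I-\lambda T}1\le\rho .
\end{equation}

Let $\Q_k$ be the space of real polynomials $q(t)=\sum_{j=1}^kq_jt^j$, with norm
$\|q\|:=\sum|q_j|$. A Krylov method started from zero takes its $k$-th iterate
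from the span of $(A_0^{-1}A_m)^jA_0^{-1}b$, $0\le j<k$. This covers
preconditioned CG and left- or right-preconditioned GMRES, with any inner product
and with or without restarts. The residual is then $b-q(T)b$ for some $q\in\Q_k$.
The least number of steps in which such a method can reach a tolerance
$\varepsilon\in(0,1)$ is therefore
\[
 N_s(\varepsilon):=\min\big\{k:\ \rn{b-q(T)b}s\le\varepsilon\rn bs
 \text{ for some }q\in\Q_k\big\}.
\]
Standard right-preconditioned GMRES without restarts takes exactly
$N_0(\varepsilon)$ steps.

The lower bounds use the following assumption.

\begin{assumption}\label{as_main}
We have $\tau\ne2$ and $g=0$. There is a boundary vertex $P$ of $\mathcal T_0$
with $\Gamma(P)\ne0$. The source $f$ is Lipschitz, nonnegative and not
identically zero. If $P$ belongs to only one coarse triangle, then $f$ vanishes
near $P$.
\end{assumption}

\begin{lemma}\label{le_load}
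Under Assumption \ref{as_main}, we have $|b_K|\le Ch^2$ for all $K$ and
$c\le\rn bs\le C$ for $0\le s\le1$. Moreover, for every vector $y$,
\begin{equation}\label{eq_load}
 |b^Ty|\le Ch^{5/4}\big(|y|+h^{1/2}\rn y1\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $b_K=\int f\lambda_K$, where $\lambda_K$ is the reconstruction of the
indicator of $K$. Thus $|b_K|\le Ch^2$ and $|b|\le Ch$. Fix
$U\in C_c^\infty(\Omega)$ with $\int fU>0$. Then $(\I U)^Tb\to\int fU$ and
$\en{\I U}\le C$, so $\rn b1\ge c$. The bounds on $\rn bs$ follow from
\eqref{eq_norms}.

Let $K,K'$ share an edge and lie at distance at least $Ch$ from the coarse edges.
Reflection through the midpoint of their common edge maps $\lambda_K$ to
$\lambda_{K'}$. Since $f$ is Lipschitz, $|b_K-b_{K'}|\le Ch^3$. Let $\chi$ be a
cut-off function with Lipschitz constant $h^{-1/2}$, equal to zero within
distance $h^{1/2}$ of the coarse edges and equal to one beyond distance
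$2h^{1/2}$. It differs from one on $O(h^{-3/2})$ elements. Hence
$\tilde b_K:=\chi(x_K)b_K$ satisfies $|b-\tilde b|\le Ch^{5/4}$ and
$\en{\tilde b}\le Ch^{7/4}$. This gives \eqref{eq_load}.
\end{proof}

\section{Asymptotics of the Krylov Vectors}\label{sec_asym}

Assumption \ref{as_main} is in force throughout this section. For complex $z$ we put
\[
 B_z:=A_0-zA_m,\qquad G_z:=G-zA,\qquad w(z):=B_z^{-1}b,
\]
and we let $W(z)\in H_0^1(\Omega)$ solve $-\nabla\cdot(G_z\nabla W)=f$. By
Neumann series, there is $z_0\in(0,1]$ such that $w$ and $W$ are holomorphic on
the closed disc $|z|\le z_0$. On this disc $\en{B_z^{-1}r}\le C\rn r1$ for all
$r$, and in particular $\en{w(z)}\le C$. We decrease $z_0$ finitely many times
below, independently of $h$, and all estimates are uniform in $|z|\le z_0$. The
Krylov vectors are the Taylor coefficients in
\begin{equation}\label{eq_gen}
 A_mw(z)=\sum_{j\ge0}z^j\,T^{j+1}b .
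\end{equation}

We first show that $B_z$ discretizes the operator with coefficient $G_z$.

\begin{lemma}\label{le_cons}
Let $U\in C^2(\overline\Omega)$ vanish within distance $h^{1/5}$ of
$\partial\Omega$, and let $V$ be Lipschitz. For every vector $v$,
\[
 \Big|v^TB_z\I U-\int_\Omega G_z\nabla U\cdot\nabla V\Big|
 \le Ch^{1/2}\|U\|_{C^2}\osc(v,V).
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|U\|_{C^2}\le1$ and $\osc(v,V)\le1$. We treat
$A_m$ and $A_0$ separately.

The function $R\I U-U$ is $O(h^2)$, its elementwise gradient is $O(h)$, and it
vanishes on the elements at the boundary. By \eqref{eq_local},
$a_h(R\I U-U,Rv)=O(h)$. By \eqref{eq_cons} and $\|Rv-V\|_{L^2}\le Ch$, we obtain
$v^TA_m\I U=\int A\nabla U\cdot\nabla V+O(h)$.

For $A_0$, we start from
\[
 \int_\Omega G\nabla U\cdot\nabla V
 =\sum_K\int_{\partial K}(G\nabla U\cdot n_K)(V-v_K)
 -\sum_K\int_K\nabla\cdot(G\nabla U)(V-v_K).
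\]
The second sum is $O(h)$. By \eqref{eq_geom}, an edge $e=K\cap K'$ inside a
coarse triangle contributes
\[
 (v_{K'}-v_K)\int_eG\nabla U\cdot n_K
 =(v_{K'}-v_K)\big(U(x_{K'})-U(x_K)+O(h^2)\big)
\]
to the first sum. These are the corresponding terms of $v^TA_0\I U$, up to a total
error $O(h)$. There remain $O(h^{-1})$ edges lying on coarse edges. Each
contributes at most $Ch\sum_{K\supset e}\|V-v_K\|_{L^\infty(K)}$ to either
expression. By the Cauchy--Schwarz inequality, their total is $O(h^{1/2})$.
\end{proof}

\begin{lemma}\label{le_approx}
There is $\delta\in(0,1/20]$, independent of $h$, with the following property.
For each $z$ there is a smooth function $U$, vanishing within distance $h^{1/5}$
of $\partial\Omega$, such that
\[
 \|U\|_{C^2}\le Ch^{-2/5},\qquad
 \|W(z)-U\|_{H^1}+\en{w(z)-\I U}\le Ch^\delta .
\]
\end{lemma}

\begin{proof}
We begin with a standard regularity argument; compare \cite{Joc}. The orthogonal
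projection $\mathcal P$ of $L^2(\Omega)^2$ onto $\nabla H_0^1(\Omega)$ is bounded
on $H^1(\Omega)^2$, by $H^2$-regularity. For small $t>0$ and small $z_0$, we have
$\sup_{x,z}\|I-tG_z(x)\|<1$, and
\[
 \nabla W=\mathcal P(I-tG_z)\nabla W+t\nabla(-\Delta)^{-1}f .
\]
The operator $\mathcal P(I-tG_z)$ is a strict contraction on $L^2$ and is bounded
on $H^{1/4}$. By interpolation, it is a strict contraction on $H^{5\delta}$ for
small $\delta$. Hence the zero extension of $W$ is bounded in
$H^{1+5\delta}(\mathbb R^2)$. Shrink its support towards an interior point of
$\Omega$ by the factor $1-Ch^{1/5}$, and mollify at the scale $h^{1/5}$. This
gives $U$ with the stated support and $C^2$ bound, and with
$\|W-U\|_{H^1}\le Ch^\delta$.

By Lemma \ref{le_cons} with $V=Jv$ and by \eqref{eq_J},
\[
 v^TB_z(w-\I U)=\int_\Omega f(Rv-Jv)+\int_\Omega G_z\nabla(W-U)\cdot\nabla Jv
 +O(h^{1/10}\en v).
\]
The right side is $O(h^\delta\en v)$. The bound on $B_z^{-1}$ finishes the proof.
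\end{proof}

We turn to the boundary layer. Let $E\subset\partial\Omega$ be a side of $D_1$
with endpoint $P$. In a suitable unit proportional to $h$, the distances from the
line through $E$ to the barycenters in $D_1$ are terms of the sequence
\[
 \mathbf y=(\tfrac12,\,1,\,2,\,\tfrac52,\,\tfrac72,\,4,\dots).
\]
We write $\row i$ for the set of elements at the $i$-th distance. A function
$\Psi\in C^1(\overline\Omega)$ is \emph{admissible} if its support lies in
$\overline{D_1}$, at distance at least $h^{1/2}$ from the two sides other than
$E$. The flux of $W$ through $E$, tested with $\Psi$, is
\[
 \Phi(z,\Psi):=\int_\Omega f\Psi-\int_\Omega G_z\nabla W(z)\cdot\nabla\Psi .
\]

\begin{lemma}\label{le_layer}
There are an index $i_*$ and a holomorphic function $\beta$ with $\beta(0)\ne0$,
both independent of $h$, such that every admissible $\Psi$ satisfies
\[
 \sum_{K\in\row i_*}\Psi(x_K)\,(A_mw(z))_K
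 =\beta(z)\Phi(z,\Psi)+O(h^\delta\|\Psi\|_{C^1}).
\]
\end{lemma}

\begin{proof}
Assume $\|\Psi\|_{C^1}=1$.

\emph{Step 1: reduction to one dimension.} Extend the mesh of $D_1$ periodically
to the half-plane bounded by the line through $E$, and assemble
$X\in\{A_0,A_m,B_z\}$ there. The entries do not depend on $h$, by scale
invariance in two dimensions. They agree with the true entries within distance
$O(h)$ of the support of $\Psi$. Each row of elements is a single orbit of the
mesh translations along $E$. Hence, for $K_0\in\row i$ and $L_0\in\row j$,
\[
 \bar X_{ij}:=\sum_{K\in\row i}X_{KL_0}=\sum_{L\in\row j}X_{K_0L}
\]
defines a banded infinite matrix with bounded entries. Put
$\bar w_j:=\sum_{L\in\row j}\Psi(x_L)w_L$.

In $D_1$, the elements of $\row j$ can be matched with distinct neighbors in
$\row(j-1)$, and each element of $\row1$ has a boundary edge. So the restriction
of $w$ to $\row j$ has Euclidean norm at most $Cj\en w$. A row of $D_1$ has at
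most $1/h$ elements, which gives $\sum_{L\in\row j}|w_L|\le Cjh^{-1/2}$.
Replacing $\Psi(x_K)$ by $\Psi(x_L)+O(h)$ whenever $X_{KL}\ne0$, we find
\begin{equation}\label{eq_rows}
 \sum_{K\in\row i}\Psi(x_K)(Xw)_K=(\bar X\bar w)_i+O(ih^{1/2}).
\end{equation}
Since $B_zw=b$ and $|b_K|\le Ch^2$, it follows that
\begin{equation}\label{eq_1d}
 (\bar B_z\bar w)_i=O(ih^{1/2}),\qquad i\ge1 .
\end{equation}

\emph{Step 2: the flux.} Split $B_z=B_z^\circ+B_z^\partial$, where $B_z^\partial$
collects the terms on boundary edges. The constant test function has no gradient
and no interior jumps, so the columns of $B_z^\circ$ sum to zero. Therefore
\[
 \ell_z(x):=\sum_j\Big(\sum_i(\bar B_z)_{ij}\Big)x_j
\]
involves only a fixed finite set of indices $j$. Let $U$ be as in Lemma
\ref{le_approx}. By \eqref{eq_local},
\[
 |(\I\Psi)^TB_z^\circ(w-\I U)|\le C|\I\Psi|_I\,|w-\I U|_I\le Ch^\delta .
\]
Also $B_z^\partial\I U=0$, and the replacement used in Step 1 gives
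$(\I\Psi)^TB_z^\partial w=\ell_z(\bar w)+O(h^{1/2})$. On the other hand, Lemmas
\ref{le_cons} and \ref{le_approx} yield
\[
 (\I\Psi)^TB_z(w-\I U)=\int_\Omega fR\I\Psi
 -\int_\Omega G_z\nabla U\cdot\nabla\Psi+O(h^{1/10})=\Phi(z,\Psi)+O(h^\delta).
\]
We conclude that
\begin{equation}\label{eq_flux}
 \ell_z(\bar w)=\Phi(z,\Psi)+O(h^\delta).
\end{equation}

\emph{Step 3: the profile of the layer.} Let $Y$ be the space of sequences with
finite norm $\sup_i2^{-i}|x_i|$. The map $\mathcal S_zx:=(\ell_z(x),\bar B_zx)$
is bounded from $Y$ to $\mathbb C\times Y$ and is affine in $z$. At $z=0$,
\[
 \ell_0(x)=\tau x_1,\qquad
 (\bar A_0x)_i=\omega_{i-1}(x_i-x_{i-1})-\omega_i(x_{i+1}-x_i),
\]
where $x_0=0$ and $(\omega_0,\omega_1,\omega_2,\dots)=(\tau,2,1,2,1,\dots)$. Thus
$\mathcal S_0$ is inverted by taking partial sums twice, and taking partial sums
is bounded on $Y$. For small $z_0$, the inverse $\mathcal S_z^{-1}$ is therefore
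bounded and holomorphic. Let $\xi(z):=\mathcal S_z^{-1}(1,0)$. By \eqref{eq_1d}
and \eqref{eq_flux},
\[
 \bar w=\Phi(z,\Psi)\,\xi(z)+O(h^\delta)\quad\text{in }Y .
\]
By \eqref{eq_rows}, the asserted formula holds for any fixed $i_*$, with
$\beta(z):=(\bar A_m\xi(z))_{i_*}$.

It remains to choose $i_*$. Solving the recurrence gives
\[
 \xi(0)=\mathbf y+\Big(\frac1\tau-\frac12\Big)\mathbf 1 .
\]
The sequence $\mathbf y$ samples a linear function that vanishes on the boundary
of the half-plane. This function is reproduced by $R$, so consistency gives
$\bar A_m\mathbf y=0$. Next, $(\bar A_m\mathbf 1)_i=a_h(1,\lambda_K)$ for
$K\in\row i$, and this consists of boundary terms only. By translation
invariance, summing over all boundary edges and one $K$ from each row is the same
as summing over one boundary edge $e$ and all $K$. Since $\sum_K\lambda_K=1$,
\[
 \sum_i(\bar A_m\mathbf 1)_i=\int_e\frac\mu{h_e}=\mu>0 .
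\]
As $\tau\ne2$, some entry of $\bar A_m\xi(0)$ is nonzero. We take its index as $i_*$.
\end{proof}

The next lemma describes the flux near $P$. It is the only place where
$\Gamma(P)\ne0$ and the sign of $f$ are used.

\begin{lemma}\label{le_corner}
There are functions $\Psi_l$, $l\ge0$, holomorphic functions $d$ and $\nu$, and
numbers $0<\nu_1<\nu_0<1$, all independent of $h$, such that
\[
 |\Phi(z,\Psi_l)-d(z)\nu(z)^l|\le C\nu_1^l,\qquad
 d(0)\ne0,\qquad \nu(0)=\nu_0,\qquad \nu'(0)\ne0 .
\]
Moreover $|\Psi_l|\le1$ and $\|\Psi_l\|_{C^1}\le C2^l$, and $\Psi_l$ is admissible
when $2^l\le h^{-1/3}$.
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates.} Map $D_1,\dots,D_n$ by a continuous piecewise affine
map onto a fan of equilateral triangles of side $2$. If $n\ge6$, regard the fan as
an abstract sector. This gives polar coordinates $(r,\vartheta)$ at $P$, with
$0<\vartheta<n\pi/3$ and with $\vartheta=0$ on $E$. Let $\mathcal C:=\{r<1\}$ and
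$\gamma:=3/n$. In the weak form, $G_z$ becomes $I/\sqrt3-z\hat A$. By the
cotangent formula for the energy of a linear function, on each triangle
\begin{equation}\label{eq_cot}
 \hat A=\frac{2\sqrt{\det A}}{\sqrt3}\sum_{i=1}^3\cot(\varphi_i)\,t_it_i^T .
\end{equation}
Here $t_i$ are unit vectors along the sides of the equilateral triangle, and
$\varphi_i$ are the opposite angles of $A^{-1/2}D_j$. These coefficients are
invariant under dilation about $P$.

\emph{Step 2: the leading term.} Let $\mathcal H$ consist of the functions in
$H^1(\mathcal C)$ that vanish on the two straight sides. For $u\in\mathcal H$,
take the solution of $\nabla\cdot(G_z\nabla\tilde u)=0$ in $\mathcal C$ with the
boundary values of $u$, and put
$(\mathcal M_zu)(r,\vartheta):=\tilde u(r/2,\vartheta)$. This is a holomorphic
family of bounded operators on $\mathcal H$. The operator $\mathcal M_0$ vanishes
on $H_0^1(\mathcal C)$. In the Dirichlet inner product, the orthogonal complement
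has the orthogonal basis $r^{j\gamma}\sin j\gamma\vartheta$, $j\ge1$. These are
eigenfunctions of $\mathcal M_0$ with eigenvalues $2^{-j\gamma}$. The largest
eigenvalue $\nu_0:=2^{-\gamma}$ is simple, with eigenfunction
$u_0:=r^\gamma\sin\gamma\vartheta$.

Fix $\nu_0^2<\nu_2<\nu_1<\nu_0$. If $n\ge2$, then $\gamma<2$, and we also require
$\nu_2>1/4$. A simple isolated eigenvalue and its projection depend
holomorphically on the operator \cite[Chapter VII, \S1]{Kato}. So, for small $z_0$,
\[
 \mathcal M_z^l=\nu(z)^l\Pi_z+O(\nu_2^l),\qquad |\nu(z)|\ge\nu_1,
\]
with holomorphic $\nu$ and holomorphic rank-one projections $\Pi_z$.

The functions $W_l(r,\vartheta):=W(z)(2^{-l}r,\vartheta)$ satisfy
$W_{l+1}=\mathcal M_zW_l+Z_l$. Here $Z_l$ is obtained by solving the equation in
$\mathcal C$ with zero boundary values and source $4^{-l}f(2^{-l}r,\vartheta)$,
and then replacing $r$ by $r/2$. Thus $\|Z_l\|_{\mathcal H}\le C4^{-l}$, and
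$Z_l=0$ for large $l$ if $n=1$. In both cases
$\|Z_l\|_{\mathcal H}\le C\nu_2^l$. Summing the recurrence gives
\[
 W_l=\nu(z)^lW_*(z)+O(\nu_1^l),\qquad
 W_*(z):=\Pi_z\Big(W_0+\sum_{j\ge0}\nu(z)^{-j-1}Z_j\Big).
\]
Now $\Pi_0u$ is $u_0$ times the first sine coefficient of $u$ on the arc $r=1$.
At $z=0$, the maximum principles \cite[Theorems 8.1 and 8.19]{GT} give $Z_j\ge0$
and $W_0>0$. Hence $W_*(0)=\kappa u_0$ with $\kappa>0$.

Choose a smooth $\Psi_0$ with $0\le\Psi_0\le1$, supported in
$\{1/2<r<1,\ 0\le\vartheta<\pi/6\}$ and not identically zero on $E$. Put
$\Psi_l(r,\vartheta):=\Psi_0(2^lr,\vartheta)$. These functions have the stated
bounds and supports, and $|\int f\Psi_l|\le C\nu_2^l$. By scale invariance of the
energy, the asserted expansion holds with
$d(z):=-\int G_z\nabla W_*(z)\cdot\nabla\Psi_0$. Integration by parts gives
\[
 d(0)=\frac{\kappa\gamma}{\sqrt3}\int_0^1\Psi_0(r,0)\,r^{\gamma-1}\,dr>0 .
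\]

\emph{Step 3: the exponent moves.} The eigenfunction $u_z:=\Pi_zu_0$ lies in the
range of $\mathcal M_z$. It therefore solves the homogeneous equation, and
$u_z(r/2,\vartheta)=\nu(z)u_z(r,\vartheta)$. Suppose that $\nu'(0)=0$. The
derivative $\dot u$ of $u_z$ at $z=0$ then satisfies
\[
 \dot u(r/2,\vartheta)=2^{-\gamma}\dot u(r,\vartheta),\qquad
 \frac1{\sqrt3}\int_{\mathcal C}\nabla\dot u\cdot\nabla\psi
 =\int_{\mathcal C}\hat A\nabla u_0\cdot\nabla\psi
 \quad\text{for }\psi\in H_0^1(\mathcal C).
\]
Let $\chi$ be smooth, equal to one for $r\le1/2$ and to zero for $r\ge3/4$. For
an integer $L\ge2$, take
\[
 \psi=\big(\chi(r)-\chi(2^Lr)\big)\,r^{-\gamma}\sin\gamma\vartheta .
\]
The integral on the left equals $-\int\dot u\,\Delta\psi$. Since
$r^{-\gamma}\sin\gamma\vartheta$ is harmonic, only the two annuli on which the
cut-off varies contribute. By the scaling law of $\dot u$, their contributions
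are bounded independently of $L$. The right side equals
$\gamma^2\Theta L\log2+O(1)$, where, in the polar frame,
\begin{align*}
 \Theta&:=\int_0^{n\pi/3}\big(\hat A_{\vartheta\vartheta}\cos^2\gamma\vartheta
 -\hat A_{rr}\sin^2\gamma\vartheta\big)\,d\vartheta\\
 &=\frac12\int_0^{n\pi/3}\big(\hat A_{\vartheta\vartheta}-\hat A_{rr}
 +\operatorname{tr}\hat A\,\cos2\gamma\vartheta\big)\,d\vartheta .
\end{align*}
The mixed terms cancel because $\hat A$ is symmetric. Over the angular range of
one triangle, the integral of $(t_i\cdot e_\vartheta)^2-(t_i\cdot e_r)^2$ is
$\sqrt3/2$ for the side opposite $P$ and $-\sqrt3/4$ for each of the other two.
Inserting \eqref{eq_cot} gives $\Theta=\frac14\sqrt{\det A}\,\Gamma(P)\ne0$.
Letting $L\to\infty$, we reach a contradiction.
\end{proof}

We can now show that combinations of the Krylov vectors cannot cancel the layer.
The bound should be compared with $|b|\le Ch$.

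\begin{lemma}\label{le_key}
There are constants $M\ge2$ and $c_1>0$ such that, for $1\le k\le c_1\log(1/h)$
and all $q\in\Q_k$,
\[
 |q(T)b|\ge M^{-k}h^{1/2}\|q\|,\qquad \rn{q(T)}1\le M^k\|q\| .
\]
\end{lemma}

\begin{proof}
The second bound follows from \eqref{eq_rich}. For a holomorphic function
$F(z)=\sum_{j\ge0}F_jz^j$, put $\langle q,F\rangle:=\sum_{j=1}^kq_jF_{j-1}$.
Cauchy's estimates give
\[
 |\langle q,F\rangle|\le z_0^{-k}\|q\|\sup_{|z|\le z_0}|F(z)| .
\]
Let $\phi_l$ be the vector with entries $\Psi_l(x_K)$ on $\row i_*$ and zero
elsewhere, so that $|\phi_l|\le h^{-1/2}$. By \eqref{eq_gen},
$\langle q,\phi_l^TA_mw\rangle=\phi_l^Tq(T)b$. For $2^l\le h^{-1/3}$, Lemmas
\ref{le_layer} and \ref{le_corner} therefore give
\begin{equation}\label{eq_sample}
 |\langle q,\beta d\nu^l\rangle|\le h^{-1/2}|q(T)b|
 +Cz_0^{-k}\big(\nu_1^l+2^lh^\delta\big)\|q\| .
\end{equation}

We recover $q$ from $k$ consecutive values of the left side. Since $\nu'(0)\ne0$,
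the function $\zeta:=\nu(z)/\nu_0-1$ is a local coordinate at $z=0$. Let $p\ge2$
be an integer so large that $|z|\le z_0$ and
$|\beta d|\ge\frac12|\beta(0)d(0)|$ on the coordinate disc $|\zeta|\le1/p$. The
constants $C$ below do not depend on $p$. For $1\le j\le k$, the function
\[
 H(\zeta):=\frac{z^{j-1}}{\beta(z)d(z)(1+\zeta)^{pk}}
\]
is bounded on this disc by $C(1-1/p)^{-pk}\le C4^k$. Its $i$-th Taylor coefficient
is thus at most $C4^kp^i$ in modulus. Write its Taylor polynomial of degree $k-1$
as $\sum_{i<k}\eta_i(1+\zeta)^i$. The binomial theorem gives
$\sum|\eta_i|\le C(8p)^k$. By construction,
\[
 \sum_{i<k}\eta_i\,\beta d\,(\nu/\nu_0)^{pk+i}=z^{j-1}+O(z^k).
\]
Applying $\langle q,\cdot\rangle$ to this identity gives $q_j$. Summing over $j$
and using $k\le2^k$, we obtain
\[
 \|q\|\le C(16p)^k\max_{pk\le l<(p+1)k}\nu_0^{-l}|\langle q,\beta d\nu^l\rangle| .
\]
If $2^{(p+1)k}\le h^{-1/3}$, we may insert \eqref{eq_sample} to find
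\[
 \|q\|\le C\Big(\frac{16p}{\nu_0^{p+1}}\Big)^kh^{-1/2}|q(T)b|
 +C\Big(\frac{16p}{z_0}\Big)^k\Big[\Big(\frac{\nu_1}{\nu_0}\Big)^{pk}
 +\Big(\frac2{\nu_0}\Big)^{(p+1)k}h^\delta\Big]\|q\| .
\]
Since $p(\nu_1/\nu_0)^p\to0$, we can fix $p$ so that the first term in the bracket
contributes at most $\|q\|/4$ for all $k\ge1$. Then we choose $c_1$ so small that,
for $k\le c_1\log(1/h)$, the second term contributes at most $\|q\|/4$ and
$2^{(p+1)k}\le h^{-1/3}$. Absorbing both terms proves the lemma.
\end{proof}

\section{Iteration Bounds for the Preconditioned System}\label{sec_iter}

Lemma \ref{le_key} determines the order of the step count.

\begin{theorem}\label{th_lower}
Let Assumptions \ref{as_basic} and \ref{as_main} hold, and let $0\le s<1/2$. There
are constants $\varepsilon_0,c_s,C>0$ such that, for all sufficiently small $h$
and all $0<\varepsilon\le\varepsilon_0$,
\[
 c_s\log(1/h)\le N_s(\varepsilon)\le C\big(\log(1/h)+\log(1/\varepsilon)\big).
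\]
\end{theorem}

\begin{proof}
The upper bound is the argument of \cite{SS}. By \eqref{eq_norms} and
\eqref{eq_rich}, every vector $r$ satisfies
\begin{equation}\label{eq_upper}
 \rn{(I-\lambda T)^kr}s\le Ch^{s-1}\rho^k\rn rs .
\end{equation}

For the lower bound, let $k\le c_s\log(1/h)$ with $c_s\le c_1$, and let $q\in\Q_k$
satisfy $\rn{b-q(T)b}s\le\rn bs$. By \eqref{eq_norms} and Lemma \ref{le_load},
$|q(T)b|\le Ch^{1-s}$. Lemma \ref{le_key} gives $\|q\|\le CM^kh^{1/2-s}$, and hence
\[
 \rn{q(T)b}1\le CM^{2k}h^{1/2-s}\rn b1\le\tfrac12\rn b1
\]
if $c_s$ is small. Using \eqref{eq_norms} and Lemma \ref{le_load} again, we get
$\rn{b-q(T)b}s\ge c\rn b1\ge c'\rn bs$. Any $\varepsilon_0<\min(c',1)$ will do.
\end{proof}

\begin{remark}
The case $k=1$ of Lemma \ref{le_key} gives $|Tb|\ge ch^{-1/2}|b|$, while the
eigenvalues of $T$ are bounded. So the ratio of the extreme singular values of
$A_mA_0^{-1}$ is at least $ch^{-1/2}$. For the symmetric scheme, the same holds
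for its transpose $A_0^{-1}A_m$. The condition number in \cite[Theorem 3]{LLY} is
bounded when taken in the $A_0$-norm, but it cannot be replaced by the Euclidean
one.
\end{remark}

With restarts, the delay becomes a permanent failure. Let $r_i$ be the residual of
standard right-preconditioned GMRES($k$) after $i$ cycles, starting from $r_0=b$.
Then $r_{i+1}=r_i-y_i$, where $y_i$ is the Euclidean projection of $r_i$ onto
$\{q(T)r_i:q\in\Q_k\}$.

\begin{theorem}\label{th_restart}
Let Assumptions \ref{as_basic} and \ref{as_main} hold. There are constants
$c_2,C_2>0$ such that the following holds for all sufficiently small $h$. If
$1\le k\le c_2\log(1/h)$, then
\[
 |r_i-b|\le h^{1/5}|b|\qquad\text{for every }i\ge0 .
\]
In particular, GMRES($k$) does not converge to the solution, and
$N_0(\varepsilon)>c_2\log(1/h)$ for every $\varepsilon<1-h^{1/5}$. If
$k\ge C_2\log(1/h)$, then $|r_i|\le2^{-i}|b|$ for every $i$.
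\end{theorem}

\begin{proof}
The last assertion follows from \eqref{eq_upper}. For the first, choose
$c_2\le c_1$ so that $M^k\le h^{-1/100}$.

Call a vector $r$ \emph{close} if $\rn{r-b}1\le h^{2/3}$. For close $r$ and
$q\in\Q_k$, we have
\[
 |q(T)(r-b)|\le CM^kh^{2/3}\|q\|\le\tfrac12M^{-k}h^{1/2}\|q\| .
\]
By Lemma \ref{le_key}, the vector $y=q(T)r$ then satisfies
\begin{equation}\label{eq_close}
 \|q\|\le2M^kh^{-1/2}|y|,\qquad \rn y1\le CM^{2k}h^{-1/2}|y| .
\end{equation}
The vector $r_0=b$ is close, and $|y_0|^2=b^Ty_0$. So \eqref{eq_load} and
\eqref{eq_close} give $|y_0|\le CM^{2k}h^{5/4}$.

We prove by induction that $r_i$ is close and $|y_i|\le2^{-i}|y_0|$. Let $i\ge1$,
and suppose this holds for all smaller indices. Since $b-r_i=\sum_{j<i}y_j$, we get
\begin{equation}\label{eq_drift}
 |r_i-b|\le CM^{2k}h^{5/4},\qquad
 \rn{r_i-b}1\le CM^{4k}h^{3/4}\le h^{2/3},
\end{equation}
with $C$ independent of $i$. Thus $r_i$ is close. Write $y_i=q(T)r_i$ and put
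$y':=q(T)y_{i-1}$, so that $y_i=q(T)r_{i-1}-y'$. The previous cycle made $r_i$
orthogonal to $q(T)r_{i-1}$. Hence
\[
 |y_i|^2=r_i^Ty_i=-r_i^Ty'\le|b^Ty'|+|r_i-b|\,|y'|\le CM^{2k}h^{5/4}\rn{y'}1,
\]
by \eqref{eq_load}, \eqref{eq_drift} and $|y'|\le C\rn{y'}1$. Applying
\eqref{eq_close} at $r_i$ and at $r_{i-1}$ gives
\[
 \rn{y'}1\le M^k\|q\|\,\rn{y_{i-1}}1\le CM^{4k}h^{-1}|y_i|\,|y_{i-1}| .
\]
Therefore $|y_i|\le CM^{6k}h^{1/4}|y_{i-1}|\le\frac12|y_{i-1}|$, which closes the
induction. Finally, \eqref{eq_drift} and $|b|\ge ch$ give
$|r_i-b|\le h^{1/5}|b|$. The bound on $N_0$ is the case $i=1$.
\end{proof}

\begin{remark}
The symmetric part of $A_m$ is positive definite by \eqref{eq_LLY}. Without a
preconditioner, GMRES($k$) therefore converges for every $k\ge1$ \cite{EES}. The
failure in Theorem \ref{th_restart} comes from combining $A_0$ with Euclidean
minimization. If the residual is minimized in $\rn\cdot1$ instead, then
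\eqref{eq_rich} gives a uniform rate for every restart length.
\end{remark}

We next show that the exponent $1/2$ and the excluded weight $\tau=2$ are genuine
thresholds.

\begin{theorem}\label{th_uniform}
Let Assumption \ref{as_basic} hold and let the meshes be uniform. Suppose either
that $1/2<s\le1$, or that $\tau=2$ and $0\le s\le1$. Then, for every right-hand
side $b$,
\[
 N_s(\varepsilon)\le C_s\big(1+\log(1/\varepsilon)\big),
\]
with $C_s$ independent of $h$ and $b$.
\end{theorem}

\begin{proof}
On a uniform mesh $G$ is constant. Put $L_0:=-\nabla\cdot G\nabla$ and
$L_m:=-\nabla\cdot A\nabla$. Let $\Omega_h$ be the union of the elements with a
boundary edge. For $V\in H^2(\Omega)\cap H_0^1(\Omega)$ and $j\in\{0,m\}$, we
claim that
\begin{equation}\label{eq_H2}
 \Big|v^TA_j\I V-\int_\Omega(L_jV)Jv\Big|\le C\eta(V)\en v,\qquad
 \eta(V):=h\|V\|_{H^2}+|\tau-2|\,\|\nabla V\|_{L^2(\Omega_h)} .
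\end{equation}
By \eqref{eq_local} and \eqref{eq_J}, we may replace $Jv$ by $Rv$ or by $v$. For
$j=m$, the Bramble--Hilbert lemma and the trace inequality give
$|a_h(V-R\I V,Rv)|\le Ch\|V\|_{H^2}\en v$, and \eqref{eq_cons} proves the claim.
For $j=0$, the divergence theorem gives
\begin{align*}
 v^TA_0\I V-\int_\Omega(L_0V)v
 ={}&\sum_{e=K\cap K'}(v_K-v_{K'})\Big[V(x_K)-V(x_{K'})+\int_eG\nabla V\cdot n_K\Big]\\
 &+\sum_{e\subset\partial K\cap\partial\Omega}v_K
 \Big[\tau V(x_K)+\int_eG\nabla V\cdot n_K\Big].
\end{align*}
By \eqref{eq_geom}, the first bracket vanishes for linear $V$, so it is at most
$Ch|V|_{H^2(K\cup K')}$ in modulus. The second equals $(\tau-2)V(x_K)$ when $V$ is
linear and vanishes on $e$. Subtracting the linear nodal interpolant on $K$ bounds
it by $Ch|V|_{H^2(K)}+C|\tau-2|\,\|\nabla V\|_{L^2(K)}$. This proves \eqref{eq_H2}.

Given a vector $r$ and $t\in[0,1]$, let $f_r|_K:=r_K/|K|$. Define
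$V\in H^2\cap H_0^1$ and vectors $w,\varrho_0,\varrho_m$ by
\[
 (1-t)L_0V+tL_mV=f_r,\qquad \big((1-t)A_0+tA_m\big)w=r,\qquad
 v^T\varrho_j=\int_\Omega(L_jV)Jv .
\]
Clearly $\|f_r\|_{L^2}\le C\rn r0$. Also $\|f_r\|_{H^{-1}}\le C\rn r1$, because
taking element means is bounded from $H_0^1$ to $\en\cdot$. By $H^2$-regularity,
the energy estimate and \eqref{eq_J},
\[
 \|\nabla V\|_{H^{1-s}}+\rn{\varrho_j}s\le C\rn rs
\]
for $s=0$ and $s=1$, uniformly in $t$. Interpolation extends this to $0\le s\le1$.
By \eqref{eq_norms}, $h\|V\|_{H^2}\le C|r|\le Ch^{1-s}\rn rs$. If $s>1/2$, then
\eqref{eq_hardy} gives the same bound for $\|\nabla V\|_{L^2(\Omega_h)}$. In both
cases of the theorem, we therefore have $\eta(V)\le Ch^{1-s}\rn rs$.

Since $v^Tr=\int f_rJv+O(h\|f_r\|_{L^2}\en v)$, the estimates \eqref{eq_H2} and
\eqref{eq_LLY} yield $\en{w-\I V}\le C\eta(V)$. Hence
$\rn{A_jw-\varrho_j}1\le C\eta(V)$, and \eqref{eq_norms} gives
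\[
 \rn{A_jw}s\le\rn{\varrho_j}s+Ch^{s-1}\eta(V)\le C\rn rs .
\]
Taking $j=m$ and $t=0$ shows that $\rn Ts\le C$. Taking $j=0$ shows that
$\rn{((1-t)I+tT)^{-1}}s\le C$ for all $t\in[0,1]$.

The resolvent of $T$ is thus bounded, uniformly in $h$, on $(-\infty,0]$. By
Neumann series, it is also uniformly bounded within a fixed distance of this
half-line and outside a fixed disc. So there is a fixed Jordan curve, symmetric
about the real axis, that encloses the spectrum, leaves $0$ outside, and carries a
uniform resolvent bound. By Runge's theorem, there are real polynomials $p$ with
$p(0)=1$ that are arbitrarily small on this curve. Cauchy's integral formula then
gives one such $p$, independent of $h$, with $\rn{p(T)}s\le1/2$. Its powers prove
the theorem.
\end{proof}

The condition $g=0$ cannot be dropped either. Practitioners know that penalty
terms on the boundary can dominate the Euclidean residual \cite{Brown}. Here they
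enlarge the initial residual by enough to hide the layer.

\begin{theorem}\label{th_data}
Let Assumption \ref{as_basic} hold and let $f\in L^2(\Omega)$. Let $g$ be
Lipschitz and not identically zero. Then
$N_0(\varepsilon)\le C(1+\log(1/\varepsilon))$ for all sufficiently small $h$.
\end{theorem}

\begin{proof}
By \eqref{eq_local}, $|l_h(Rv)|\le Ch^{-1/2}\en v$, so $\rn b1\le Ch^{-1/2}$.
Extend $g$ to a Lipschitz function on $\Omega$. Put $v_K:=g(x_K)$ if $K$ belongs
to the patch of an element with a boundary edge, and $v_K:=0$ otherwise. Then
$|v|\le Ch^{-1/2}$ and
\[
 v^Tb=\sum_{e\subset\partial\Omega}\frac\mu{h_e}\int_eg^2+O(1)\ge ch^{-1} .
\]
Thus $|b|\ge ch^{-1/2}\ge c\rn b1$. By \eqref{eq_norms} and \eqref{eq_rich},
$|(I-\lambda T)^kb|\le C\rho^k\rn b1\le C\rho^k|b|$.
\end{proof}

\section{Examples}\label{sec_ex}

We verify the geometric condition in two settings. No numerical computation is used.

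\medskip\noindent\textbf{Example 1.}
Let $\Omega$ be the unit square, let $\mathcal T_0$ consist of the two triangles
on either side of a diagonal, and let $A$ be diagonal. Then $\Th$ is the standard
uniform mesh. At an endpoint $P$ of the diagonal we have $n=2$,
$\alpha_1+\alpha_2=\pi/2$ and $\sigma_1=\sigma_2=\cot\alpha_1+\cot\alpha_2$. Hence
\[
 \Gamma(P)=\sqrt{A_{11}/A_{22}}+\sqrt{A_{22}/A_{11}}>0 .
\]
Take $f=1$ and a small fixed tolerance. For each $m\ge1$ and $\theta=\pm1$, under
Assumption \ref{as_basic}, our theorems give the following step counts.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
\hline\hline
Dirichlet data & boundary weight & residual norm & order of $N_s$\\ \hline
$g=0$ & $\tau\ne2$ & $0\le s<1/2$ & $\log(1/h)$\\
any & any & $1/2<s\le1$ & $1$\\
any & $\tau=2$ & $0\le s\le1$ & $1$\\
Lipschitz, $g\not\equiv0$ & any & $s=0$ & $1$\\
\hline\hline
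\end{tabular}
\end{center}
The preconditioner and the stopping test of \cite{LLY} correspond to $\tau=1$ and $s=0$.

\medskip\noindent\textbf{Example 2.}
For fixed $n$ and $A$, the quantity $\Gamma(P)$ is a rational function of the
coordinates of the vertices of $D_1,\dots,D_n$. Let $A^{-1/2}D_1$ be isosceles
with apex $P$, and let $\alpha_1\to0$ while the other triangles stay fixed. Then
$\sigma_1=\cot\alpha_1+o(1)$, and \eqref{eq_Gamma} gives $\Gamma(P)\to+\infty$.
So this rational function is not identically zero, and $\Gamma(P)\ne0$ for almost
every position of these vertices.

\section{Conclusions}\label{sec_con}

In this paper, we studied how far the mesh independence of the piecewise constant
preconditioner extends beyond the energy norm. On uniformly refined planar meshes,
under Assumptions \ref{as_basic} and \ref{as_main}, the Euclidean stopping test
requires a number of Krylov steps of order $\log(1/h)$. A restart length of the
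same order is necessary and sufficient for right-preconditioned GMRES to converge.
For the Poisson equation on the standard mesh of a square, mesh independence holds
in the discrete $H^{-s}$ norms with $1/2<s\le1$, and it fails for $0\le s<1/2$
unless the boundary weight is two.

The results are asymptotic, and we have not estimated the constants or the mesh
size at which stagnation sets in. We do not treat the endpoint $s=1/2$, coarse
meshes with $\Gamma=0$ at every boundary vertex, inexact solvers for $A_0$, or
three dimensions.

\begin{thebibliography}{99}

\bibitem{ABCM} D.~N. Arnold, F. Brezzi, B. Cockburn, and L.~D. Marini,
\emph{Unified analysis of discontinuous Galerkin methods for elliptic problems},
SIAM J. Numer. Anal. \textbf{39} (2002), 1749--1779.

\bibitem{Brown} J. Brown, message in the thread \emph{Defaulting to right
preconditioning with GMRES?}, petsc-dev mailing list, 11 July 2014.

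\bibitem{CZ} X.-C. Cai and J. Zou, \emph{Some observations on the $l^2$
convergence of the additive Schwarz preconditioned GMRES method}, Numer. Linear
Algebra Appl. \textbf{9} (2002), 379--397.

\bibitem{Darcy} M. Cui, Y. Gao, R. Li, Q. Liu, F. Yang, and S. Zhao, \emph{A
preconditioned reconstructed discontinuous approximation for Darcy flow},
arXiv:2611.30355.

\bibitem{EES} S.~C. Eisenstat, H.~C. Elman, and M.~H. Schultz, \emph{Variational
iterative methods for nonsymmetric systems of linear equations}, SIAM J. Numer.
Anal. \textbf{20} (1983), 345--357.

\bibitem{Emb} M. Embree, \emph{The tortoise and the hare restart GMRES}, SIAM
Rev. \textbf{45} (2003), 259--266.

\bibitem{FMP} V. Faber, T.~A. Manteuffel, and S.~V. Parter, \emph{On the theory
of equivalent operators and application to the numerical solution of uniformly
elliptic partial differential equations}, Adv. in Appl. Math. \textbf{11} (1990),
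109--163.

\bibitem{GT} D. Gilbarg and N.~S. Trudinger, \emph{Elliptic partial differential
equations of second order}, 2nd ed., Springer, 1983.

\bibitem{GPS} A. Greenbaum, V. Pt\'ak, and Z. Strako\v s, \emph{Any nonincreasing
convergence curve is possible for GMRES}, SIAM J. Matrix Anal. Appl. \textbf{17}
(1996), 465--469.

\bibitem{Gri} P. Grisvard, \emph{Elliptic problems in nonsmooth domains}, Pitman, 1985.

\bibitem{Joc} F. Jochmann, \emph{An $H^s$-regularity result for the gradient of
solutions to elliptic equations with mixed boundary conditions}, J. Math. Anal.
Appl. \textbf{238} (1999), 429--450.

\bibitem{Kato} T. Kato, \emph{Perturbation theory for linear operators}, 2nd ed.,
Springer, 1976.

\bibitem{Kon} V.~A. Kondrat'ev, \emph{Boundary value problems for elliptic
equations in domains with conical or angular points}, Trudy Moskov. Mat. Obshch.
\textbf{16} (1967), 209--292.

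\bibitem{LLY} R. Li, Q. Liu, and F. Yang, \emph{Preconditioned
nonsymmetric/symmetric discontinuous Galerkin method for elliptic problem with
reconstructed discontinuous approximation}, arXiv:2306.15420.

\bibitem{Bih} R. Li, Q. Liu, and F. Yang, \emph{A preconditioned discontinuous
Galerkin method for biharmonic equation with $C^0$-reconstructed approximation},
arXiv:2407.03793.

\bibitem{Int} R. Li, Q. Liu, F. Yang, and S. Zhao, \emph{Preconditioned
reconstructed discontinuous approximation for elliptic interface problem on
unfitted mesh}, arXiv:2605.28380.

\bibitem{LMSY} R. Li, P. Ming, Z. Sun, and Z. Yang, \emph{An arbitrary-order
discontinuous Galerkin method with one unknown per element}, J. Sci. Comput.
\textbf{80} (2019), 268--288.

\bibitem{MP} T.~A. Manteuffel and S.~V. Parter, \emph{Preconditioning and
boundary conditions}, SIAM J. Numer. Anal. \textbf{27} (1990), 656--694.

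\bibitem{MS} P. Matalon and N. Spillane, \emph{Any nonincreasing convergence
curves are simultaneously possible for GMRES and weighted GMRES, as well as for
left and right preconditioned GMRES}, arXiv:2506.17193.

\bibitem{SS} M. Sarkis and D.~B. Szyld, \emph{Optimal left and right additive
Schwarz preconditioning for minimal residual methods with Euclidean and energy
norms}, Comput. Methods Appl. Mech. Engrg. \textbf{196} (2007), 1612--1621.

\bibitem{Spi} N. Spillane, \emph{Hermitian preconditioning for a class of
non-Hermitian linear systems}, arXiv:2304.03546.

\end{thebibliography}

\end{document}
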